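# Classification under General Stochastic Processes can be Harder than Online Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider classification from data generated by an arbitrary stochastic process, with no assumption of independence, stationarity or mixing. Dawid and Tewari (2022) defined learnability in this setting and proved that it is equivalent to online learnability for binary classification and real-valued regression. We show that the equivalence fails for unbounded label spaces, and we determine what replaces it. For every class $\mathcal H$, the minimax excess risk after $T$ observations is $\Theta(\min\{1,\sqrt{\mathrm{SG}(\mathcal H)/T}\})$, where $\mathrm{SG}$ is the sequential graph dimension. Hence a class is learnable exactly when it satisfies martingale uniform convergence, and empirical risk minimization always attains the optimal rate. We also show that online learnability does not imply the prequential form of learnability, and that stochastic convex optimization loses its dimension-free rate.

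## 1 Introduction

Learnability is best understood under two opposite assumptions: the examples are iid, or they form an arbitrary individual sequence. Dependent random data lie in between. Results for such data usually restrict the process through mixing or ergodicity (Yu, 1994; Adams and Nobel, 2010; Shalizi and Kontorovich, 2013), or let the learner simulate it (Voitovych et al., 2026).

Dawid and Tewari (2022) proposed a definition that needs no restriction. Each example has a conditional distribution given its predecessors, and the risk of a predictor is its average error under these distributions. The learner sees the whole sample and must output one predictor whose risk is nearly the best in $\mathcal H$. In a second, *prequential*, version it outputs a new predictor before each example. For binary classification and real-valued regression, Dawid and Tewari showed that learnability under general processes is the same as online learnability.

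In those two problems, online learnability is itself equivalent to a martingale uniform law of large numbers (Rakhlin et al., 2015). With unboundedly many labels, learnability and uniform convergence come apart. PAC learnability does not require uniform convergence (Daniely et al., 2015; Brukhim et al., 2022). Online learnability is characterized by the Littlestone dimension, while martingale uniform convergence is characterized by the larger sequential graph dimension (Hanneke et al., 2023a; see Ashkezari and Ben-David, 2026, on the optimal regret). Which of these, if either, governs learning under general processes? To our knowledge this question was open, as was the optimal rate even for binary classes. We first show that online learnability is not enough.

**Theorem** (Informal). *There are classes that can be learned online with two mistakes but are not learnable under general processes, even without noise. The same holds, with noise, for the prequential version.*

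The idea comes from Raman, Subedi and Tewari (2024), who built on Hanneke et al. (2023b) to separate smoothed online learning from PAC learning. Their class has a hypothesis tailored to every possible sample. It remains easy because the labels announce the sample to which the hypothesis was tailored. Their labels also disclose a random string one coordinate at a time. We use both devices in the opposite direction, to keep the *online* problem easy while a statistical problem becomes hard.

Our main result shows that tailoring a hypothesis to the realized sample defeats every learner, on every class for which martingale uniform convergence fails.

**Theorem** (Informal). *For every $\mathcal H$, the minimax excess risk under general processes is of order $\min\{1,\sqrt{\mathrm{SG}(\mathcal H)/T}\}$. It is attained by empirical risk minimization (ERM).*

The upper bound follows from known results, and the lower bound is our contribution. Failure of uniform convergence does not by itself give a lower bound: a learner that knows the process can compute every risk exactly, and an improper learner can outperform all of $\mathcal H$. We descend a shattered tree in blocks, as in Ben-David et al. (2009), but steer the descent in two ways that produce identically distributed data. We then present labels of the hypothesis we have reached, which removes the advantage of being improper.

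The same phenomenon appears when the distribution changes only once. There the optimal rate is governed by the graph dimension. It also appears outside classification, in stochastic convex optimization.

## 2 Preliminaries

Let $\mathcal Z=\mathcal X\times\mathcal Y$ and let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ be nonempty. We take $\mathcal X$ and $\mathcal Y$ countable to avoid questions of measurability. The lower bounds use only finitely supported processes and do not need this assumption. A predictor $f$ *fits* $z=(x,y)$ if $f(x)=y$, and $f[z]\in\{0,1\}$ is the indicator of this event. The letters $c$ and $C$ denote positive universal constants.

### 2.1 Learning under General Stochastic Processes

A process is a probability law $\mathbf P$ for $Z_{1:T}\in\mathcal Z^T$. Let $P_t$ be the conditional law of $Z_t$ given $Z_{1:t-1}$. Write
$$\mathrm R_t(f)=P_t\{(x,y):f(x)\ne y\},\qquad \mathrm R(f)=\frac1T\sum_{t=1}^T\mathrm R_t(f).$$
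These quantities are random. The two minimax excess risks are
$$V_T(\mathcal H)=\inf_{\mathcal A}\sup_{\mathbf P}\ \mathbb E\Big[\mathrm R(\mathcal A(Z_{1:T}))-\inf_{h\in\mathcal H}\mathrm R(h)\Big],$$
$$V^{\rm pre}_T(\mathcal H)=\inf_{\mathcal A}\sup_{\mathbf P}\ \mathbb E\Big[\frac1T\sum_{t=1}^T\mathrm R_t(\mathcal A(Z_{1:t-1}))-\inf_{h\in\mathcal H}\mathrm R(h)\Big].$$
The learner $\mathcal A$ may output any function in $\mathcal Y^{\mathcal X}$ and may use independent randomness.

**Definition 1** (Dawid and Tewari, 2022). The class $\mathcal H$ is *learnable under general processes* if $V_T(\mathcal H)\to0$. It is *prequentially learnable* if $V_T^{\rm pre}(\mathcal H)\to0$.

A process is *realizable* if almost surely some $h\in\mathcal H$ has $\mathrm R(h)=0$. For even $T$, a process has a *single change* if its first half is iid and, given the first half, its second half is iid from a law that may depend on the first half.

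### 2.2 Online Learning and Combinatorial Dimensions

The Littlestone dimension $\mathrm L(\mathcal H)$ equals the optimal worst-case number of mistakes of a deterministic online learner on sequences labeled by a member of $\mathcal H$ (Daniely et al., 2015). The class is *online learnable* if some learner has expected regret $o(T)$ uniformly over all sequences. This holds if and only if $\mathrm L(\mathcal H)<\infty$ (Hanneke et al., 2023a).

The graph dimension $\mathrm G(\mathcal H)$ is the VC dimension of the binary class $\{z\mapsto h[z]:h\in\mathcal H\}$. Its sequential counterpart is the Littlestone dimension of the same binary class.

**Definition 2** (Hanneke et al., 2023a). A tree of examples $(z_u)_{u\in\{0,1\}^{<d}}$ is *shattered* if for every $b\in\{0,1\}^d$ there is $h_b\in\mathcal H$ with $h_b[z_{b_{<i}}]=b_i$ for all $i\in[d]$. The *sequential graph dimension* $\mathrm{SG}(\mathcal H)$ is the supremum of the depths $d$ of shattered trees.

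We have $\mathrm G\le\mathrm{SG}$. We also have $\mathrm L\le\mathrm{SG}$, by pairing each node of a Littlestone tree with one of its two edge labels. When $2\le|\mathcal Y|<\infty$, Hanneke et al. (2023a) proved that $\mathrm{SG}\le C\,\mathrm L\log|\mathcal Y|$.

### 2.3 Martingale Uniform Convergence and Biased Coins

The first lemma combines the sequential symmetrization of Rakhlin et al. (2015) with the bound of Alon et al. (2021) on sequential Rademacher complexity.

**Lemma 2.1.** *Let $\mathcal E$ be a family of subsets of a countable set, with Littlestone dimension at most $d$. For every process on that set and either choice of sign,*
$$\mathbb E\sup_{E\in\mathcal E}\ \pm\sum_{t=1}^T\big(P_t(E)-\mathbb 1\{Z_t\in E\}\big)\le C\sqrt{dT}.$$

**Lemma 2.2.** *Let $\sigma$ be a uniform sign and $0<\varepsilon\le1/3$. Let $Q$ record $n$ independent tosses of a coin with heads probability $(1+\varepsilon\sigma)/2$. Then $\mu=\mathbb E[\sigma\mid Q]$ satisfies $\mathbb E|\mu|\le\varepsilon\sqrt{3n/2}$.*

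*Proof.* By Bayes' rule, $\mathbb E|\mu|$ is the total variation distance between the two conditional laws of $Q$. Their relative entropy is $n\varepsilon\ln\frac{1+\varepsilon}{1-\varepsilon}\le3n\varepsilon^2$. Apply Pinsker's inequality. ∎

## 3 Online Learnability is Not Sufficient for Learnability under General Processes

We give one construction for each version of the problem.

**Theorem 3.1.** *There is a class $\mathcal H$ such that:*

*(i) $\mathrm L(\mathcal H)\le2$.*

*(ii) For every even $T$, every $\eta>0$ and every learner, some realizable process with a single change has $\mathbb E\,\mathrm R(\mathcal A(Z_{1:T}))\ge\frac12-\eta$.*

**Theorem 3.2.** *There is a class $\mathcal H$ such that:*

*(i) $\mathrm L(\mathcal H)\le2$.*

*(ii) $V_T^{\rm pre}(\mathcal H)=1$ for every $T$.*

In Theorem 3.1, correctly labeled examples are appended to an iid sample after it has been seen. This resembles the monotone adversary of Larsen et al. (2026). In distribution learning, Lechner et al. (2025) use identifying symbols chosen by an adaptive adversary for a related purpose.

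*Proof (of Theorem 3.1).* Let $\mathcal X=\mathbb N$. For a finite set $S\subseteq\mathbb N$, a finite family $\Pi$ of pairwise disjoint finite subsets of $\mathbb N$, and a block $B\in\Pi$, define
$$h_{S,\Pi,B}(x)=\begin{cases}\star&\text{if }x\in S\cup B,\\(S,\Pi)&\text{otherwise.}\end{cases}$$
Let $\mathcal H$ consist of all these functions.

**Proof of (i).** Predict $\star$ until the first mistake, which reveals $(S,\Pi)$. Then predict $\star$ on $S$ and $(S,\Pi)$ elsewhere. A second mistake occurs at a point of $B$, and so identifies the target.

**Proof of (ii).** Let $m=T/2$ and $n>T$. We choose the process at random, and it suffices to bound the average risk. Draw a uniform $n$-subset $B_0$ of $[n^2]$. In the first half, the instances are iid uniform on $B_0$ and have label $\star$.

Let $S$ be the set of instances that appeared, $B=B_0\setminus S$, and $r=|B|$. Form $\Pi$ from $B$ and $n-1$ uniformly random pairwise disjoint $r$-subsets of $[n^2]\setminus B_0$. These subsets are drawn in advance for each possible $S$, as part of the choice of process. In the second half, the instances are iid uniform on the union of the blocks other than $B$ and have label $(S,\Pi)$. Then $\mathrm R(h_{S,\Pi,B})=0$.

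Given the first half, $B$ is a uniform $r$-subset of $[n^2]\setminus S$. Given also $\Pi$, it is therefore a uniform member of $\Pi$. Let $\Pi'$ be the family of blocks that contain no instance from the second half. Every choice of $B\in\Pi'$ gives the second half the same likelihood. So, given all the data, $B$ is uniform on $\Pi'$, and $|\Pi'|\ge n-m$.

Let $\hat f$ be the learner's output, and let $a_F$ be the fraction of the block $F$ on which $\hat f=\star$. Then
$$2\,\mathrm R(\hat f)\ge\frac rn(1-a_B)+\frac1{n-1}\sum_{F\in\Pi'\setminus\{B\}}a_F.$$
Let $\bar a$ be the average of $a_F$ over $\Pi'$. Given the data and $\hat f$, the right side has expectation
$$\frac rn(1-\bar a)+\frac{|\Pi'|-1}{n-1}\,\bar a\ \ge\ \frac{n-m-1}{n-1}.$$
This tends to $1$ as $n\to\infty$. ∎

*Proof (of Theorem 3.2).* For $n\ge2$, let $\mathbb T_n=\bigcup_{t=1}^n[n]^t$ be the tree of nonempty words, ordered by prefixes. For $\theta:\mathbb T_n\to[n]$ and $u\in\mathbb T_n$, let $\theta_{-u}$ be the restriction of $\theta$ to the nodes other than $u$ and its descendants. The instances are the triples
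$$x_{u,\theta}=(n,u,\theta_{-u}).$$
If the tree were a path, the pair $(\theta_{-u},\theta(u))$ would be the prefix used by Raman et al. (2024). Giving each node all but a designated set of coordinates is also the principle of the secret sharing scheme of Ito et al. (1987).

For every $n$, every $\theta$ and every antichain $A\subseteq\mathbb T_n$, include in $\mathcal H$ the function
$$h_{n,\theta,A}(x)=\begin{cases}\theta(u)&\text{if }x=x_{u,\theta}\text{ for some }u\in A,\\(n,\theta,A)&\text{otherwise.}\end{cases}$$

**Proof of (i).** A label of the second kind identifies the target. Suppose instead that the first example is $(x_{u,\theta},\theta(u))$ with $u\in A$. No other member of $A$ is a descendant of $u$, so this example discloses $\theta(v)$ for every $v\in A$. From then on, on an instance with node $v$, predict $\theta(v)$ if it has been disclosed. This is correct whenever the label is of the first kind. The next mistake therefore identifies the target, and there are at most two mistakes in total.

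**Proof of (ii).** Fix $n\ge\max\{T,2\}$ and draw $\theta$ uniformly. The process indexed by $\theta$ starts at the empty word $u_0$. In round $t$ it moves to a uniform child $u_t$ of $u_{t-1}$ and emits
$$Z_t=(x_{u_t,\theta},\theta(u_t)).$$

Given $u_{1:t}$, the examples $Z_{1:t-1}$ and the instance $x_{u_t,\theta}$ depend only on values of $\theta$ at nodes other than $u_t$. The label $\theta(u_t)$ is thus uniform and independent of them. Averaged over $\theta$, the learner's expected risk in each round is at least $1-1/n$.

Now let $A$ consist of the siblings of $u_1,\dots,u_T$, excluding these nodes themselves. Every proper prefix of a member of $A$ lies on the path, so $A$ is an antichain. Each $P_t$ is uniform on $n$ examples, and $h_{n,\theta,A}$ fits all of them except the one that was drawn. Hence $\mathrm R(h_{n,\theta,A})=1/n$ and $V_T^{\rm pre}(\mathcal H)\ge1-2/n$. Let $n\to\infty$. The reverse inequality $V_T^{\rm pre}\le 1$ is trivial. ∎

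The dimension in Theorem 3.2 cannot be lowered. The following is proved in Appendix A.

**Theorem 3.3.** *If $\mathrm L(\mathcal H)\le1$, then $V_T^{\rm pre}(\mathcal H)\le C\sqrt{(\log T)/T}$ for all $T\ge2$.*

## 4 A Necessary and Sufficient Condition for Learnability under General Processes

We now determine the minimax excess risk of every class.

**Theorem 4.1.** *For every $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ and every $T\ge1$,*
$$c\,\min\Big\{1,\sqrt{\mathrm{SG}(\mathcal H)/T}\Big\}\ \le\ V_T(\mathcal H)\ \le\ C\,\min\Big\{1,\sqrt{\mathrm{SG}(\mathcal H)/T}\Big\}.$$
*Every ERM rule attains the upper bound. In particular, $\mathcal H$ is learnable under general processes if and only if $\mathrm{SG}(\mathcal H)<\infty$.*

**Corollary 4.2.**

*(i) Learnability under general processes implies prequential learnability, which implies online learnability. Neither implication can be reversed.*

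*(ii) With $K\ge2$ labels, $K$ finite, the three notions coincide and $V_T(\mathcal H)\le C\sqrt{\mathrm L(\mathcal H)(\log K)/T}$. Some such class with $\mathrm L(\mathcal H)=1$ has $V_T(\mathcal H)\ge c\min\{1,\sqrt{(\log K)/T}\}$.*

*Proof (of Theorem 4.1).* If $|\mathcal H|=1$, then $\mathrm{SG}=0$ and $V_T=0$. Assume $|\mathcal H|\ge2$, so that $\mathrm{SG}\ge1$.

**Upper bound.** Let $\hat{\mathrm R}$ denote empirical risk. The excess risk of an ERM rule is at most
$$\sup_h\big(\mathrm R(h)-\hat{\mathrm R}(h)\big)+\sup_h\big(\hat{\mathrm R}(h)-\mathrm R(h)\big).$$
By Lemma 2.1 the expectation is at most $C\sqrt{\mathrm{SG}/T}$.

**Small cases.** Take two hypotheses that differ at some $x$. Present $x$ in every round, with their two labels drawn iid with probabilities $(1\pm\varepsilon\sigma)/2$, where $\varepsilon=1/(3\sqrt T)$. By Lemma 2.2, the learner misses the likelier label with probability at least $(1-\mathbb E|\mu|)/2\ge1/4$. A miss costs at least $\varepsilon$, so $V_T\ge1/(12\sqrt T)$. This suffices if $\mathrm{SG}=1$ or $T\le3$.

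In the remaining case, set
$$d=\min\{\mathrm{SG}-1,\lfloor T/4\rfloor\},\qquad k=\lfloor T/(4d)\rfloor,\qquad\varepsilon=\frac1{14\sqrt k}.$$

**The tree.** Take a shattered tree of depth $d+1$ with root $z^*$, and keep the subtree below the edge $1$. This gives a shattered tree $(z_u)$ of depth $d$ whose witnesses $h_b$ all fit $z^*$. Fix one witness and call it $g$.

No $z_u$ has the same instance as $z^*$, since otherwise all the witnesses would agree on whether they fit $z_u$. The examples along any branch are distinct, since no hypothesis can both fit and miss the same example.

**The process.** Draw independently uniform signs $s,\sigma_1,\dots,\sigma_d$ and uniform variables $U_1,\dots,U_d\in[0,1]$. Each value of $\omega=(s,\sigma,U)$ specifies a process with two stages.

The first stage has $d$ blocks of $2k$ rounds. Suppose $b_1,\dots,b_{i-1}$ have been defined, and let $w_i=z_{b_{<i}}$. In each round of block $i$, independently emit $w_i$ with probability $(1+\varepsilon\sigma_i)/2$ and $z^*$ otherwise. Let $Q_i\in\{0,1\}^{2k}$ record the outcomes. Let $\mu_i=\mathbb E[\sigma_i\mid Q_i]$, which is a fixed function of $Q_i$, and define
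$$b_i=\mathbb 1\Big\{U_i\le\frac12+\frac s4(\sigma_i-\mu_i)\Big\}.\tag{1}$$
The threshold lies in $[0,1]$. For fixed $\omega$, the bit $b_i$ is a function of the examples already emitted. Thus the probabilities just specified are the conditional laws $P_t$.

The second stage uses the hypothesis $h_b$ selected by the sample. Let $W=\{w_1,\dots,w_d\}$, let $D$ be the set of instances in $W$, and put
$$W^+=W\cup\{(x,h_b(x)):x\in D\}\cup\{(x,g(x)):x\in D\}.$$
Emit each member of $W^+\setminus W$ exactly $k$ times, following a fixed ordering of the examples. The two stages take at most $4dk\le T$ rounds. Fill the remaining rounds with $z^*$.

**Comparing risks.** Each member of $W^+\setminus W$ has total conditional mass $k$, and $w_i$ has total mass $k(1+\varepsilon\sigma_i)$. If $M$ is the total mass of $z^*$, every predictor $f$ satisfies
$$T(1-\mathrm R(f))=k\sum_{z\in W^+}f[z]+M f[z^*]+k\varepsilon\sum_{i=1}^d\sigma_i f[w_i].$$
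A predictor fits at most one example per instance, so the first sum is at most $|D|$. Both $h_b$ and $g$ attain this value, and both fit $z^*$.

Set $h^*=h_b$ if $s=1$, and $h^*=g$ if $s=-1$. For the learner's output $\hat f$ we obtain
$$\mathrm R(\hat f)-\inf_{h\in\mathcal H}\mathrm R(h)\ \ge\ \frac{k\varepsilon}T\sum_{i=1}^d\sigma_i\big(h^*[w_i]-\hat f[w_i]\big).\tag{2}$$

From now on, expectations include the choice of $\omega$. Given $s$, the triples $(\sigma_i,Q_i,b_i)$ are independent. Lemma 2.2 gives
$$\mathbb E\mu_i^2\le\mathbb E|\mu_i|\le\varepsilon\sqrt{3k}\le\frac18.\tag{3}$$

**The comparator.** We have $h_b[w_i]=b_i$. By (1),
$$\mathbb E[\sigma_ib_i\mid s=1]=\tfrac14\,\mathbb E[\sigma_i(\sigma_i-\mu_i)]=\tfrac14(1-\mathbb E\mu_i^2)\ge\tfrac7{32}.$$
The example $w_i$ is determined by $b_{<i}$, which is independent of $\sigma_i$ given $s$. Hence $\mathbb E[\sigma_ig[w_i]\mid s=-1]=0$. Averaging over $s$,
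$$\mathbb E\big[\sigma_ih^*[w_i]\big]\ge\frac7{64}.\tag{4}$$

**The learner.** The sample and the examples $w_i$ are functions of $O=(Q_j,b_j)_{j\le d}$. By (1),
$$\mathbb P(b_i=1\mid Q_i,s)=\frac12.$$
The law of $O$ is therefore the same for both values of $s$, so $s$ is independent of $O$. Bayes' rule gives
$$\mathbb E[\sigma_i\mid O,s]=\mathbb E[\sigma_i\mid Q_i,b_i,s]=\mu_i+\frac s2(2b_i-1)(1-\mu_i^2).$$
Averaging over $s$ yields $\mathbb E[\sigma_i\mid O]=\mu_i$. Since $\mathbb E\mu_i=0$, it follows that
$$\mathbb E\big[\sigma_i\hat f[w_i]\big]=\mathbb E\big[\mu_i\hat f[w_i]\big]\le\mathbb E\max\{\mu_i,0\}=\tfrac12\mathbb E|\mu_i|\le\frac4{64}.\tag{5}$$

Combine (2), (4) and (5), and use $k\ge T/(8d)$. The expected excess risk, averaged over $\omega$, is at least
$$\frac3{64}\cdot\frac{dk\varepsilon}T=\frac{3d\sqrt k}{896\,T}\ge10^{-3}\sqrt{\frac dT}.$$
Some fixed $\omega$ attains this bound. Since $d\ge\min\{\mathrm{SG}/2,T/8\}$, the theorem follows. ∎

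*Proof (of Corollary 4.2).* If $\mathcal H$ is learnable under general processes, then $\mathrm L\le\mathrm{SG}<\infty$. An online learner then competes with $\inf_h\hat{\mathrm R}(h)$, and Lemma 2.1 shows that it competes with $\inf_h\mathrm R(h)$. Its expected loss in round $t$ equals its expected conditional risk, so it is a prequential learner. On a deterministic process, prequential excess risk is regret divided by $T$. This gives the second implication, which is strict by Theorem 3.2.

For strictness of the first implication, use the following class of Daniely et al. (2015). For finite $A\subseteq\mathbb N$, let $h_A(x)=A$ if $x\in A$ and $h_A(x)=\star$ otherwise. One mistake identifies the target, so $\mathrm L=1$ and Theorem 3.3 applies. Every finite set of examples of the form $(x,\star)$ is shattered, so $\mathrm{SG}\ge\mathrm G=\infty$.

The equivalence and the upper bound in (ii) follow from $\mathrm{SG}\le C\,\mathrm L\log K$. For the lower bound, restrict the preceding class to $A\subseteq[\lfloor\log_2K\rfloor]$. ∎

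The processes in Theorem 4.1 change many times. A single change already makes ordinary uniform convergence necessary. Let $V_T^{(1)}$ be defined like $V_T$, with the supremum restricted to processes with a single change. The next result is proved in Appendix B.

**Theorem 4.3.** *For every $\mathcal H$ and every even $T$,*
$$V_T^{(1)}(\mathcal H)=\Theta\Big(\min\Big\{1,\sqrt{\mathrm G(\mathcal H)/T}\Big\}\Big).$$

Stochastic convex optimization is the other standard example of learnability without uniform convergence (Shalev-Shwartz et al., 2010). Here an example is a convex $1$-Lipschitz function $z$ on the Euclidean unit ball of $\mathbb R^p$, normalized by $z(0)=0$. The learner outputs a point $v$ of the ball, whose risk is $\mathrm R(v)=\frac1T\sum_t\mathbb E_{z\sim P_t}z(v)$. The online regret is $O(\sqrt T)$ in every dimension (Zinkevich, 2003). Appendix C shows that no learner has a dimension-free rate under general processes.

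**Theorem 4.4.** *For every $p\ge1$ and every even $T$, the minimax excess risk of stochastic convex optimization under general processes is $\Theta(\min\{1,\sqrt{p/T}\})$. The lower bound holds for processes with a single change.*

## 5 Discussion

For unbounded label spaces, both iid learning and online learning are possible without uniform convergence. Under general processes they are not a reliable guide. Learnability is equivalent to martingale uniform convergence, and with a single change it is equivalent to ordinary uniform convergence. In both cases ERM attains the optimal rate for every class.

Prequential learnability lies strictly between $\mathrm{SG}<\infty$ and $\mathrm L<\infty$. We have not characterized it, which leaves the following question.

> Is there a combinatorial dimension that characterizes prequential learnability for arbitrary label spaces?

## A Proof of Theorem 3.3

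At each $x$, at most one label is taken by two or more hypotheses. Otherwise there would be a shattered Littlestone tree of depth two with root $x$. Let $f_0(x)$ be this label if it exists, and any label if not. The sets
$$E_h=\{(x,h(x)):h(x)\ne f_0(x)\},\qquad h\in\mathcal H,$$
are then pairwise disjoint.

For $\tau\in[T]$, expert $\tau$ predicts with $f_0$ through round $\tau$. Afterwards it predicts with $h$ if $Z_\tau\in E_h$, and with $f_0$ if there is no such $h$. Its predictor $e_{\tau,t}$ in round $t$ depends only on $Z_{1:t-1}$. The learner runs randomized exponential weights on these $T$ experts, with expected regret at most $C\sqrt{T\log T}$.

For each expert, realized loss minus conditional risk is a bounded martingale difference. Azuma's inequality and a union bound therefore show that the learner's expected total conditional risk is at most
$$\mathbb E\min_\tau\sum_{t}\mathrm R_t(e_{\tau,t})+C\sqrt{T\log T}.$$

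For $h\in\mathcal H$, let $\tau(h)$ be the first round with $Z_t\in E_h$, or $T$ if there is none. An example that $h$ fits and $f_0$ misses lies in $E_h$. After round $\tau(h)$, expert $\tau(h)$ uses $h$. Hence
$$\sum_t\mathrm R_t(e_{\tau(h),t})\le T\,\mathrm R(h)+\sum_{t\le\tau(h)}P_t(E_h).$$

It remains to bound the last sum uniformly in $h$. The family $\{[\tau]\times E_h:\tau\in[T],\,h\in\mathcal H\}$ has Littlestone dimension at most $1+\log_2T$. Indeed, one can predict non-membership until a mistake identifies $h$, and then run the halving algorithm over $\tau$.

Apply Lemma 2.1 to this family and the process $(t,Z_t)$. This process visits $[\tau(h)]\times E_h$ at most once, so
$$\mathbb E\sup_h\sum_{t\le\tau(h)}P_t(E_h)\le1+C\sqrt{T(1+\log_2T)}.$$
Combine the three displays and divide by $T$. ∎

## B Proof of Theorem 4.3

For the upper bound, apply the standard $C\sqrt{\mathrm G/T}$ bound on the expected uniform deviation of a VC class to the first half, and conditionally to the second half. Then use ERM.

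The case $\mathrm G=0$ is trivial. The iid argument in the proof of Theorem 4.1 gives the lower bound if $\mathrm G=1$ or $T=2$. Otherwise set
$$d=\min\{\lfloor\mathrm G/2\rfloor,\lfloor T/4\rfloor\},\qquad k=\frac T{4d}\ge1,\qquad\varepsilon=\frac1{14\sqrt k}.$$
Choose a shattered set of examples $w_1,w_1',\dots,w_d,w_d'$. Their instances are distinct, because one hypothesis fits them all. Write $x_i$ for the instance of $w_i$. For $b\in\{0,1\}^d$, choose $h_b$ with $h_b[w_i]=b_i$ and $h_b[w_i']=1$ for all $i$. Let $g=h_{(1,\dots,1)}$.

Draw $\omega$ as before. In the first half, give $w_i$ mass $(1+\varepsilon\sigma_i)/(2d)$ and $w_i'$ mass $(1-\varepsilon\sigma_i)/(2d)$. Let $I$ be the sequence of sampled pair indices, which is independent of $\omega$. Let $Q_i$ record the outcomes within pair $i$. Put $\mu_i=\mathbb E[\sigma_i\mid I,Q_i]$ and define $b_i$ by (1).

In the second half, give mass $1/(2d)$ to $(x_i,h_b(x_i))$ for each $i$ with $b_i=0$. Put the remaining mass on $w_1'$.

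The total mass of $w_i$ is $k(1+\varepsilon\sigma_i)$, and that of each added example is $k$. Both $h_b$ and $g$ fit every $w_i'$, and each fits one of these examples at every $x_i$. Thus (2) holds.

The number $n_i$ of draws from pair $i$ has mean $2k$. By Lemma 2.2 and Jensen's inequality,
$$\mathbb E|\mu_i|\le\varepsilon\,\mathbb E\sqrt{3n_i/2}\le\varepsilon\sqrt{3k},$$
so (3) holds. Given $(I,s)$, the triples $(\sigma_i,Q_i,b_i)$ are independent. The derivations of (4) and (5) therefore apply with $I$ included in $O$. The expected excess risk is at least
$$\frac3{64}\cdot\frac{dk\varepsilon}T=\frac3{1792}\sqrt{\frac dT}.$$
Since $d\ge\min\{\mathrm G/4,T/8\}$, the theorem follows. ∎

## C Proof of Theorem 4.4

**Upper bound.** Let $M(v)=\sum_t\big(Z_t(v)-\mathbb E_{z\sim P_t}z(v)\big)$, so that $M(0)=0$. By Azuma's inequality, $M(v)-M(v')$ is sub-Gaussian with parameter $2\sqrt T\|v-v'\|$. The unit ball has a $\delta$-net of size at most $(3/\delta)^p$ for $\delta\le1$. Dudley's inequality gives $\mathbb E\sup_v|M(v)|\le C\sqrt{pT}$. Thus ERM has expected excess risk at most $C\sqrt{p/T}$. The excess risk is also always at most $2$.

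**Lower bound.** We use the functions with which Feldman (2016) proved lower bounds for ERM. Let $\mathcal U$ be a maximal subset of $\{\pm p^{-1/2}\}^p$ with pairwise inner products at most $1/2$. By Hoeffding's inequality, each vector has inner product above $1/2$ with at most an $e^{-p/8}$ fraction of the cube. Maximality gives $|\mathcal U|\ge e^{p/8}$. For $A\subseteq\mathcal U$, define
$$z_A(v)=\max\Big(\{0\}\cup\{\langle u,v\rangle-\tfrac12:u\in A\}\Big).$$
This function is convex and $1$-Lipschitz, and its values on $\mathcal U$ determine $A$.

Let $n=T/2$ and $\varepsilon=\frac14\sqrt{\min\{p,n\}/n}$. Draw independent uniform signs $(\sigma_u)_{u\in\mathcal U}$. In the first half, emit iid functions $z_{A_t}$, where $A_t$ contains each $u$ independently with probability $(1+\varepsilon\sigma_u)/2$.

Put $J_u=2|\{t:u\in A_t\}|-n$, and call $u$ *balanced* if $|J_u|\le1/\varepsilon$. Relative to fair coins, the observations of $u$ have likelihood
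$$(1-\varepsilon^2)^{n/2}\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^{\sigma_uJ_u/2}.\tag{6}$$
The average of (6) over $\sigma_u$ is at least $e^{-n\varepsilon^2}\ge e^{-p/16}$. For fair coins, the standard central binomial estimate gives
$$\mathbb P(|J_u|\le1/\varepsilon)\ge c\min\{1,1/(\varepsilon\sqrt n)\}\ge c/\sqrt p.$$
So the vectors are balanced independently, each with probability at least $ce^{-p/16}/\sqrt p$. Since $e^{p/16}/\sqrt p$ is bounded away from zero, a balanced vector exists with probability at least a positive universal constant.

Let $u$ be the first balanced vector in a fixed order. Throughout the second half, emit the function $v\mapsto-\frac12\langle u,v\rangle$. If there is no balanced vector, emit zero. When $u$ exists,
$$2\,\mathrm R(v)\ge\varphi_{\sigma_u}(\langle u,v\rangle),\qquad\text{where}\quad\varphi_\sigma(a)=\frac{1+\varepsilon\sigma}2\Big(a-\frac12\Big)_+-\frac a2.$$
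Equality holds for $v=au$ with $a\in[0,1]$.

On $[-1,1]$, the minimum of $\varphi_+$ is $-\frac14$, attained at $a=\frac12$. The minimum of $\varphi_-$ is $-\frac14-\frac\varepsilon4$, attained at $a=1$. The excess risk of $v$ is therefore at least $\frac12\big(\varphi_{\sigma_u}(\langle u,v\rangle)-\min\varphi_{\sigma_u}\big)$. For every $a\in[-1,1]$,
$$\big(\varphi_+(a)-\min\varphi_+\big)+\big(\varphi_-(a)-\min\varphi_-\big)=\Big(a-\frac12\Big)_+-\Big(a-\frac12\Big)+\frac\varepsilon4\ \ge\ \frac\varepsilon4.$$

The second half is a function of the first and carries no further information. Since $u$ is balanced, (6) shows that each value of $\sigma_u$ has posterior probability at least $1/(1+e^3)$. Every learner thus has expected excess risk at least $c\varepsilon$ on average over the signs, and hence for some fixed choice of them. ∎
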